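# THE EXACT WORST-CASE EXPONENT OF LEAST SQUARES LEARNING IN IRREDUCIBLE QUADRATIC GAMES WITH NONSTATIONARY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated $N$-player quadratic game, each player fits a linear strategy to his private measurements by least squares. The data may be nonstationary and may depend on past play. We assume that they are uniformly conditionally sub-Gaussian and that the stage games share a linear Nash equilibrium. We define a number $\kappa$ and prove that the cumulative squared deviation from equilibrium is almost surely $O(T^{\kappa+\varepsilon})$. For every irreducible game (with scalar actions, every strongly connected one), $\kappa$ cannot be lowered, even for independent Gaussian measurements with slowly varying covariance. The same holds for all two-player games with $n$ measurements each, where the stability threshold $1$ of the stationary theory becomes $(n+1)/2n$. For potential games, $\kappa$ is the value of an explicit finite-dimensional program.

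**Key words.** Nash equilibrium, adaptive games, least squares, nonstationary information, extremal norms

**AMS subject classifications.** 91A26, 93E35, 62L20, 93D30

**1. Introduction.** This paper asks when players who do not know each other's costs or information can learn a Nash equilibrium by regression, if the statistics of their measurements change during play. The game is quadratic. At each stage every player uses the linear strategy that would have been best against the record so far.

Papavassilopoulos [1] studied this kind of adaptation for two players with independent, identically distributed Gaussian measurements. Let $R_1,R_2$ be the interaction matrices, $b$ the largest real part of a square root of an eigenvalue of $R_1R_2$, and $\sigma$ the largest canonical correlation of the measurements. His convergence condition is $\sigma b<1$, which places the eigenvalues inside a parabola. He pointed to coupling through a state equation as an important next problem. Such coupling makes the law of the measurements depend on time and on earlier actions, and this is the difficulty we address.

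We assume that the data have uniformly sub-Gaussian conditional laws and that one linear strategy profile is an equilibrium of every stage game. To each game we attach a number $\kappa$, depending on the interaction matrices, the measurement dimensions and a bound $\sigma$ on the correlation. The cumulative squared deviation from equilibrium grows with exponent at most $\kappa$. For irreducible games this exponent is exact: average deviations always vanish if $\kappa<1$, and can tend to infinity if $\kappa>1$. Two consequences show how far this is from the stationary theory.

* For any two-player game with $n$ measurements each, the exact exponent is $n(2\sigma b-1)^+$. The parabola of [1] survives only for $n=1$. In general it shrinks by the factor $((n+1)/2n)^2$.
* Let players on a connected regular graph, each with one scalar measurement, wish to match $b$ times their neighbors' average action. Learning is guaranteed for every $0<b<1$ if and only if the second eigenvalue of the normalized adjacency matrix is at most $1/2$. On a long enough ring it can fail for any given $b>1/2$.

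Least squares learning in stationary environments was developed in [2], [3]. Zenner [4] proved consistency results for nonstationary regressors in a linear model with forecast feedback. The standard tool for general regressors is the quadratic Lyapunov function of Ljung [5] and Lai and Wei [6], whose drift has the right sign when the feedback is at most $1/2$. That regime corresponds to $\kappa=0$ here. Chu, Gao and Zhang [8] recently proved convergence for forward-looking players in linear-quadratic games, with a common state, i.i.d. noise, estimation in epochs and a contraction hypothesis. Our players are myopic, and neither result contains the other. We know of no published determination of the worst-case exponent, or of its dependence on the measurement dimensions and the network. We borrow the extremal norm of [9], the smoothing of [10], the use of irreducibility to join matrix products as in [11], and a trace estimate of Guo and Chen [7].

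Section 2 treats the mean dynamics, defines $\kappa$ and evaluates it in three cases. Section 3 treats the stochastic scheme. Technical lemmas are in the appendices.

**2. Deterministic case.** There are $N\ge2$ players. Player $i$ has a measurement in $\mathbb R^{n_i}$, chooses $u_i\in\mathbb R^{m_i}$ and pays

$$J_i=\tfrac12u_i'u_i+u_i'\Big(\sum_{j\ne i}R_{ij}u_j+c_i\Big). \tag{1}$$

Fix $\sigma\in(0,1]$, and let $M$ have blocks $M_{ii}=0$ and $M_{ij}=-\sigma R_{ij}$. Let $\mathcal Z=\bigoplus_i\mathbb R^{m_i\times n_i}$, with the Frobenius norm $|\cdot|$. We write $\rho$ for the spectral radius and $K$ for constants that may change from line to line.

As §3 will show, the mean motion of the Gram matrices $S_i$ and of the errors $\Delta\in\mathcal Z$ in the strategies is

$$\dot S_i=\Omega_{ii},\qquad \dot\Delta_i=\Big(\sum_jM_{ij}\Delta_j\Omega_{ji}-\Delta_i\Omega_{ii}\Big)S_i^{-1}. \tag{2}$$

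Here $\Omega(\tau)\succeq0$ has blocks of size $n_i\times n_j$ and describes the measurements. A *cycle of ratio* $\Lambda>1$ is a piecewise continuous $\Omega\succeq0$ on a compact interval with $\int\Omega_{ii}=(\Lambda-1)I$ for all $i$. Its *monodromy* $\Phi$ is the map from the initial to the final $\Delta$, when all $S_i$ start at $I$.

A *letter* is a real matrix $H\succeq0$ partitioned like $\Omega$. It defines an operator on $\mathcal Z$ by

$$(A_HZ)_i=\sum_jM_{ij}Z_jH_{ji}-\tfrac12Z_iH_{ii}. \tag{3}$$

For a *word* $w=(H^1,\dots,H^p)$, possibly empty, put

$$\Psi_w=e^{A_{H^p}}\cdots e^{A_{H^1}},\qquad \ell_i(w)=\sum_r\operatorname{tr}H^r_{ii}.$$

Call $\alpha\in\mathbb R_+^N$ *admissible* if $\sup_w\|\Psi_w\|^2e^{-\alpha'\ell(w)}<\infty$, and define

$$\kappa=\inf\Big\{\sum_in_i\alpha_i:\ \alpha\text{ admissible}\Big\}. \tag{4}$$

This is finite because $\|A_H\|\le K\operatorname{tr}H$. One may read $\ell_i$ as the growth of $\log\det S_i$, of which about $n_i\log T$ is available in $T$ stages, and $\alpha_i$ as its price.

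A *block subspace* is a space $U=U_1\oplus\dots\oplus U_N$ with $U_i\subset\mathbb C^{m_i}$. We call $U$ a *core* if it is a minimal nonzero $M$-invariant block subspace and every $U_i\ne0$. The game is *irreducible* if the whole space is a core. For scalar actions this means that the directed graph of the nonzero $R_{ij}$ is strongly connected.

For a core $U$, let $\mathcal Z_U$ consist of the complex $Z$ such that the columns of each $Z_i$ lie in $U_i$. Every $A_H$ preserves $\mathcal Z_U$. Define $\kappa_U$ as in (4), using the norm $\|\cdot\|_U$ of the restriction to $\mathcal Z_U$. Then $\kappa_U\le\kappa$, with equality if the game is irreducible.

We now construct cycles that nearly attain $\kappa_U$. Write $S_i=G_iG_i'$ and $Z_i=\Delta_iG_i$. Given a letter $H$, set, for $0\le\tau\le1$,

$$G_i(\tau)=G_ie^{\tau H_{ii}/2},\qquad \Omega_{ij}(\tau)=G_i(\tau)H_{ij}G_j(\tau)'.$$

Then $S_i(\tau)=G_i(\tau)G_i(\tau)'$ solves the first equation of (2), and the second becomes $\dot Z=A_HZ$. We may also replace $(G_i,Z_i)$ by $(G_iO_i,Z_iO_i)$ with $O_i$ orthogonal. Such a *rotation* leaves $S_i$ and $\Delta_i$ unchanged and is an isometry of $\mathcal Z_U$.

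A *move* is a finite sequence of letters and rotations. It acts by $Z\mapsto\Psi Z$ and $G_i\mapsto G_iF_i$, where the *propagator* $\Psi$ and the *factors* $F_i$ do not depend on the starting point. The move is *balanced of length* $s$ if $F_i=e^{s/2}I$ for all $i$. A balanced move with $s>0$, started at $G_i=I$, gives a cycle with

$$\Lambda=e^s,\qquad\Phi=e^{-s/2}\Psi. \tag{5}$$

Lemma A2 provides finitely many balanced moves, with propagators $B_k$ and lengths at most $s_0$, and a constant $K_0\ge1$ with the following property. For any operators $\Psi_1,\dots,\Psi_p$ on $\mathcal Z_U$ there are indices $k_r$ such that

$$\big|\operatorname{tr}_{\mathcal Z_U}(B_{k_p}\Psi_p\cdots B_{k_1}\Psi_1)\big|\ge K_0^{-p}\prod_r\|\Psi_r\|_U. \tag{6}$$

Let $0<\kappa'<\kappa''<\kappa_U$, $\gamma=2\log K_0+\kappa's_0$ and $\mathbf n=(n_1,\dots,n_N)$. Consider the convex cone in $\mathbb R^{N+1}$ generated by $\mathbb R_+^N\times\{0\}$, by $(0,-1)$, and by all the points $(\ell(w),\,2\log\|\Psi_w\|_U-\gamma)$.

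This cone contains $(\mathbf n,\kappa'')$. Otherwise some nonzero functional $(x,y)\mapsto\alpha'x-\beta y$ would be nonnegative on the cone and nonpositive at that point. Then $\alpha\ge0$, $\beta\ge0$ and $\alpha'\mathbf n\le\beta\kappa''$, which forces $\beta>0$. The vector $\alpha/\beta$ would be admissible for $U$, giving $\kappa_U\le\kappa''$, a contradiction. Hence there are finitely many words $w_r$ and weights $x_r\ge0$ with

$$\sum_rx_r\ell(w_r)\le\mathbf n,\qquad\sum_rx_r\big(2\log\|\Psi_{w_r}\|_U-\gamma\big)\ge\kappa''. \tag{7}$$

Put $\nu=n_1\cdots n_N$. For large $\theta$, take $p_r=\nu\lfloor\theta x_r/\nu\rfloor$ copies of $w_r$. By the singular value decomposition, rotations before and after a copy make its factors positive diagonal, with the entries in any order we choose. The norm of its propagator is unchanged. Shift the entries cyclically from one copy to the next. Since the $i$th factor of $w_r$ has determinant $e^{\ell_i(w_r)/2}$, the product of all the factors of player $i$ is $e^{s_i/2}I$, where

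$$s_i=\frac1{n_i}\sum_rp_r\ell_i(w_r)\le\theta .$$

Append the block diagonal letter with $H_{ii}=(\max_js_j-s_i)I$. Its propagator has norm one on $\mathcal Z_U$, because every $U_i\neq0$.

We now have $p=1+\sum p_r$ moves. After each one insert the balanced move selected by (6). The result is balanced, of length $s\le\theta+ps_0$. By (6) and (7), its propagator satisfies

$$2\log\rho(\Psi)-\kappa's\ge\sum_rp_r\big(2\log\|\Psi_{w_r}\|_U-\gamma\big)-\kappa'\theta-O(1)\ge(\kappa''-\kappa')\theta-O(1).$$

This is positive for large $\theta$. Then also $s>0$, since a move of length zero is an isometry. By (5) we have a cycle with $\rho(\Phi)>\Lambda^{(\kappa'-1)/2}$.

Both $\Lambda$ and $\Phi$ depend continuously on the cycle in the $L^1$ norm. We may therefore mollify the periodic extension of $\Omega$ and add a small multiple of $I$. This gives another cycle and preserves the strict inequality. Equation (2) is invariant under time changes that preserve $\Omega\,d\tau$, so an affine one moves the cycle to $[1,\Lambda]$. This establishes the following result.

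**THEOREM 1.** *Let $U$ be a core and $0<\kappa'<\kappa_U$. There is a smooth positive definite cycle $\Omega$ of some ratio $\Lambda$, defined on $[1,\Lambda]$, with $\Omega(1)=\Omega(\Lambda)$ and $\rho(\Phi)>\Lambda^{(\kappa'-1)/2}$.*

To evaluate $\kappa$, suppose that $a\in\mathbb R^N_+$ satisfies

$$e'(2M-I)e\le\Big(\sum_ia_i|e_i|\Big)^2\qquad\text{for all }e=(e_1,\dots,e_N),\ e_i\in\mathbb R^{m_i}. \tag{8}$$

For $H=\xi\xi'$ and $e_i=Z_i\xi_i$, (3) gives $2\langle Z,A_HZ\rangle=e'(2M-I)e$. By (8) and the Cauchy–Schwarz inequality,

$$2\langle Z,A_HZ\rangle\le\Big(\sum_ia_i^2\operatorname{tr}H_{ii}\Big)|Z|^2. \tag{9}$$

By linearity (9) holds for every letter. So in any game, (8) makes $(a_1^2,\dots,a_N^2)$ admissible.

CASE 1 (potential games). Let $R_{ij}=R_{ji}'$. Then

$$\kappa=\min\Big\{\sum_in_ia_i^2:\ a\in\mathbb R_+^N\text{ satisfies (8)}\Big\}. \tag{10}$$

To prove this, let $(a_i^2)$ be admissible. Each $A_H$ is self-adjoint, so admissibility applied to the letters $sH$, $s\to\infty$, gives (9). If all $a_i$ and $e_i$ are nonzero, choose $\xi_i$ with $|\xi_i|^2=|e_i|/a_i$, and put $Z_i=e_i\xi_i'/|\xi_i|^2$. Then $|Z_i|^2=a_i^2|\xi_i|^2=a_i|e_i|$, so (9) for $H=\xi\xi'$ is exactly (8). The remaining cases follow by increasing $a$ slightly, perturbing $e$ and passing to the limit.

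CASE 2 (two players). Let $N=2$ and $n_1=n_2=n$, with $R_{12},R_{21}$ arbitrary. Let $b$ be the largest real part of a square root of an eigenvalue of $R_{12}R_{21}$. Then

$$\kappa=n(2\sigma b-1)^+, \tag{11}$$

and if this number is positive it equals $\kappa_U$ for some core $U$.

For the upper bound, let $J=\operatorname{diag}(I,-I)$. Since $JMJ=-M$, the spectrum of $M$ is symmetric about the origin, and its largest real part is $\sigma b$. Let $\beta>\max(\sigma b,1/2)$. A scaled Jordan form gives a Hermitian $Q\succ0$ with

$$-2\beta Q\preceq QM+M'Q\preceq2\beta Q.$$

These inequalities persist when $Q$ is replaced by its real part, and then by $Q+JQJ$, which is block diagonal. Changing coordinates in each action space does not affect admissibility, so we may take $Q=I$. Then $\|M_{12}+M_{21}'\|\le2\beta$, and

$$e'(2M-I)e\le(4\beta-2)|e_1||e_2|\le(\beta-\tfrac12)(|e_1|+|e_2|)^2.$$

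By (8), $\kappa\le n(2\beta-1)$.

For the lower bound, suppose $\sigma b>1/2$. Let $(z_1,z_2)$ be an eigenvector of $M$ whose eigenvalue $\lambda$ has real part $\sigma b$. Both $z_i$ are nonzero, and $U=\mathbb Cz_1\oplus\mathbb Cz_2$ is a core. Take unit vectors $\xi_1,\xi_2$ and $H=s\xi\xi'$. Then $Z_i=z_i\xi_i'$ defines an eigenvector of $A_H$ with eigenvalue $s(\lambda-\frac12)$. Letting $s\to\infty$ shows that every $\alpha$ admissible for $U$ has $\alpha_1+\alpha_2\ge2\sigma b-1$. This proves (11).

CASE 3 (networks). Let $P$ be the adjacency matrix of a connected simple regular graph, divided by the degree, and let $\lambda_2$ be its second largest eigenvalue. Take $m_i=n_i=1$, $\sigma=1$ and $R_{ij}=-bP_{ij}$ with $0<b<1$. This game is irreducible, its best reply map is a contraction, and (10) applies.

If $\lambda_2\le1/2$, then $2bP-I\preceq(2b-1)^+\mathbf 1\mathbf 1'/N$. So $a_i^2=(2b-1)^+/N$ satisfies (8), and $\kappa<1$.

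If $\lambda_2>1/2$, then $\kappa>1$ for all $b$ close enough to $1$. Otherwise a limit of minimizers in (10) would satisfy (8) for $b=1$, with $\sum a_i^2\le1$. The choice $e=\mathbf 1$ forces $a_i=N^{-1/2}$. Now take $e=\mathbf 1+x\phi$, with $\phi$ a unit eigenvector for $\lambda_2$ and $x\neq0$ small. Then (8) reads $N+x^2(2\lambda_2-1)\le N$, which is false.

On a ring, let $e$ be the indicator of an arc of $k<N$ vertices. Then (8) gives $(2b-1)k-2b\le k\sum_{\rm arc}a_i^2$. Summing over the $N$ arcs yields

$$\kappa\ge N\,\frac{(2b-1)k-2b}{k^2}. \tag{12}$$

So $\kappa$ grows at least linearly in $N$ for each $b>1/2$, whereas $\kappa=0$ for $b\le1/2$. For example, $b=0.9$, $k=5$ and $N=12$ give $\kappa>1$.

*Remark 1.* The construction explains (12). One group of players amplifies the error while its Gram matrices grow. It then hands the error, at bounded cost, to a group whose Gram matrices have not yet grown. In (11) the same relay runs through the $n$ coordinates of the measurements.

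**3. The stochastic case.** The game (1) is played at $t=1,2,\dots$. The measurements $y_{it}\in\mathbb R^{n_i}$ and the vectors $c_{it}$ are adapted to a filtration $(\mathcal F_t)$, and $E_t$ denotes expectation given $\mathcal F_t$. After stage $t$, player $i$ learns his best action in hindsight,
$$q_{it}=-\sum_{j\ne i}R_{ij}u_{jt}-c_{it}.$$
Starting from deterministic $L_{i0}$ and $S_{i0}\succ0$, he uses the least squares scheme

$$u_{it}=L_{i,t-1}y_{it},\qquad S_{it}=S_{i,t-1}+y_{it}y_{it}',\qquad L_{it}S_{it}=L_{i,t-1}S_{i,t-1}+q_{it}y_{it}'. \tag{13}$$

In [1], $c_{it}$ is replaced by a known linear function of $y_{it}$, so $q_{it}$ can be computed from the observed actions. Dropping the initial terms in (13) and replacing $\sum y_{it}y_{it}'$ by its known mean then gives [1, (26)].

We make three assumptions.

**(A1)** There are constant matrices $L_i^*$ such that $E_{t-1}[v_{it}y_{it}']=0$ for all $i,t$, where
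$$u_{it}^*=L_i^*y_{it},\qquad v_{it}=-u_{it}^*-\sum_{j\ne i}R_{ij}u_{jt}^*-c_{it}.$$

**(A2)** For some constant $K$ and all $t$, $\ E_{t-1}\exp\big((|y_t|^2+|c_t|^2)/K\big)\le2$.

**(A3)** The matrix $\Gamma_t=E_{t-1}[y_ty_t']$ satisfies $\Gamma_t\succeq(1-\sigma)\operatorname{diag}\Gamma_t$, where diag keeps the diagonal blocks.

Assumption (A1) says that, given the past, $u_t^*$ is a Nash equilibrium of the stage game among linear strategies. If $(y_t,c_t)$ is conditionally Gaussian with mean zero, it is an equilibrium among all square integrable strategies. Assumption (A3) always holds for $\sigma=1$. For two players it says that the uncentered conditional canonical correlations are at most $\sigma$.

We study $\Delta_{it}=L_{it}-L_i^*$ and

$$D_T=\sum_{t\le T}|u_t-u_t^*|^2 .$$

We first bound $D_T$ from above. Define

$$G_{i0}=S_{i0}^{1/2},\quad \xi_{it}=G_{i,t-1}^{-1}y_{it},\quad G_{it}=G_{i,t-1}(I+\xi_{it}\xi_{it}')^{1/2},\quad Z_{it}=\Delta_{it}G_{it}.$$

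Then $S_{it}=G_{it}G_{it}'$ and $u_{it}-u_{it}^*=Z_{i,t-1}\xi_{it}$. From (13),

$$\Delta_{it}S_{it}=\Delta_{i,t-1}S_{i,t-1}+f_{it}y_{it}',\qquad f_{it}=v_{it}-\sum_{j\ne i}R_{ij}(u_{jt}-u_{jt}^*). \tag{14}$$

Put $g_{it}=|\xi_{it}|^2$, $g_t=\max_ig_{it}$ and $h_t=\min(g_t,1)$. For one step, omit the index $t$ and write $Z$ for $Z_{t-1}$. Equation (14) gives $Z_{it}=(Z_i+f_i\xi_i')(I+\xi_i\xi_i')^{-1/2}$, that is,

$$Z_{it}-Z_i=(1+g_i)^{-1/2}f_i\xi_i'-\beta_iZ_i\xi_i\xi_i',\qquad\beta_i=\frac1{1+g_i+\sqrt{1+g_i}}.$$

Both $|\beta_i-\frac12|$ and $\beta_ig_i=1-(1+g_i)^{-1/2}$ are at most $h$. Hence

$$Z_{it}-Z_i=v_i\xi_i'+Y_i+r_i,\qquad Y_i=-\sum_{j\ne i}R_{ij}Z_j\xi_j\xi_i'-\tfrac12Z_i\xi_i\xi_i',$$

where $|r|\le Kh(g|Z|+\sqrt g\,|v|)$. Also $|Z_t-Z|\le K\sqrt h\,(\sqrt g\,|Z|+|v|)$. Therefore

$$|Z||r|+|Z_t-Z|^2\le Kh\,(g|Z|^2+|v|^2). \tag{15}$$

By (A1), $E_{t-1}[v_i\xi_i']=0$. Moreover $E_{t-1}Y=A_HZ$, where

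$$H_{ii}=E_{t-1}[\xi_i\xi_i'],\qquad H_{ij}=\sigma^{-1}E_{t-1}[\xi_i\xi_j']\quad(i\ne j).$$

By (A3), $H\succeq0$.

Let $\alpha$ be admissible, let $\varepsilon>0$, and take $W$ from Lemma A1. Since $\nabla W$ is Lipschitz, a first order expansion and (15) give

$$E_{t-1}W(Z_t)\le(1+\mu_t)W(Z_{t-1})+\eta_t,$$

$$\mu_t=\sum_i(\alpha_i+\varepsilon)E_{t-1}g_{it}+KE_{t-1}[h_tg_t],\qquad\eta_t=KE_{t-1}[h_t|v_t|^2].$$

By Lemma B1, almost surely,

$$\Pi_T:=\prod_{t\le T}(1+\mu_t)\le T^{\sum_in_i(\alpha_i+\varepsilon)+o(1)},\qquad\sum_t\eta_t(t+1)^{-\varepsilon}<\infty.$$

The nonnegative process $\widetilde W_t=W(Z_t)/((t+1)^\varepsilon\Pi_t)$ satisfies $E_{t-1}\widetilde W_t\le\widetilde W_{t-1}+\eta_t(t+1)^{-\varepsilon}$. By the Robbins–Siegmund theorem [12], a nonnegative process whose conditional increments are bounded above by an almost surely summable nonnegative predictable sequence converges almost surely. Thus $|Z_T|^2=O(T^\varepsilon\Pi_T)$.

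Finally, $D_T\le\sum_{t\le T}g_t|Z_{t-1}|^2$, and $\sum_{t\le T}g_t=O(\log T)$ by Lemma B1. Since $\alpha$ and $\varepsilon$ were arbitrary, we obtain the upper bound.

**THEOREM 2.** *For every game, under* (A1)–(A3)*, almost surely for every $\varepsilon>0$,*

$$D_T=O(T^{\kappa+\varepsilon}),\qquad|L_{iT}-L_i^*|^2=O\big(T^{\kappa+\varepsilon}/\lambda_{\min}(S_{iT})\big).$$

For the lower bound, take $\Omega$ from Theorem 1 and extend it to $(0,\infty)$ by $\Omega(\Lambda s)=\Omega(s)$. Put

$$\Gamma(s)=\sigma\Omega(s)+(1-\sigma)\operatorname{diag}\Omega(s).$$

This function is bounded and uniformly positive definite, and $\|\Gamma(t+1)-\Gamma(t)\|=O(1/t)$.

Let the $y_t\sim\mathcal N(0,\Gamma(t))$ be independent. Let the $v_t$ be i.i.d. centered Gaussian vectors, possibly zero, independent of the measurements. Choose any $L^*$, and define $c_t$ by the formula in (A1). Then (A1)–(A3) hold for the natural filtration.

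Choose $\rho_0$ with $\Lambda^{(\kappa'-1)/2}<\rho_0<\rho(\Phi)$, and let $T_k=\lfloor\Lambda^k\rfloor$. By Lemma C1, for almost every $L_0$, almost surely $|\Delta_{T_k}|\ge\rho_0^k$ for all large $k$.

Now sum (14) over $t\le T$. Almost surely the eigenvalues of $S_{iT}$ are of exact order $T$, and $\sum v_{it}y_{it}'=O(T^{1/2}\log T)$. The Cauchy–Schwarz inequality gives

$$T|\Delta_T|^2=O(\log^2T+D_T).$$

Hence $D_{T_k}$ is eventually at least a positive multiple of $(\Lambda\rho_0^2)^k$. Since $\Lambda\rho_0^2>\Lambda^{\kappa'}$ and $D_T$ is nondecreasing, we obtain the lower bound.

**THEOREM 3.** *Let $U$ be a core and $0<\kappa'<\kappa_U$, and fix $L^*$ and $S_{i0}\succ0$. There are data satisfying* (A1)–(A3) *with the following properties. The measurements are independent centered Gaussian vectors. Their covariances are bounded and uniformly positive definite, and change by $O(1/t)$ per stage. For Lebesgue almost every $L_0$, almost surely $D_T\ge T^{\kappa'}$ for all large $T$.*

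Together with §2, the two bounds give the main result.

**THEOREM 4.** *Suppose that the game is irreducible, or that $N=2$ and $n_1=n_2$. Then $\kappa$ is the least nonnegative number such that the scheme* (13) *has $D_T=O(T^{\kappa+\varepsilon})$ almost surely for all $\varepsilon>0$, all initial conditions and all data satisfying* (A1)–(A3)*. In particular:*

(i) *If $\kappa<1$, then for all such data $D_T/T\to0$ almost surely, and $L_{iT}\to L_i^*$ almost surely on the event $\liminf\lambda_{\min}(S_{iT})/T>0$.*

(ii) *If $\kappa>1$, there are data as in Theorem 3 for which $D_T/T\to\infty$ almost surely, from almost every $L_0$.*

*The value of $\kappa$ is given by* (10) *for potential games and by* (11) *for two players with $n$ measurements each.*

*Remark 1.* In Case 2, put $r=(n+1)/(2n\sigma)$. The condition $\kappa<1$ says that every eigenvalue $\lambda$ of $R_{12}R_{21}$ satisfies

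$$\operatorname{Re}\lambda+\frac{(\operatorname{Im}\lambda)^2}{4r^2}<r^2 .$$

If $(n+1)/2n<\sigma b<1$, every stage game in Theorem 3 satisfies the convergence condition of [1], and yet play can diverge.

*Remark 2.* Theorem 2 allows coupling through a state equation. Let $x_t$ be a bounded public state, evolving by any rule that depends on past states, actions and noise. Let $\zeta_t$ be standard Gaussian and independent of $x_t$ and the past. Let $y_{it}=(x_t,C_i\zeta_t)$, and let $c_{it}$ be a fixed linear function of $(x_t,\zeta_t)$. Then (A2) holds, and so does (A3) with $\sigma=1$. Assumption (A1) holds whenever the two static games, for the public and the private part, have linear equilibria. The players need not know the state equation.

*Remark 3.* Taking $L^*=0$ in Theorem 3 makes the measurements independent of the $c_t$. Divergence can therefore be caused by signals that have no bearing on anyone's cost.

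*Remark 4.* The hypothesis of Theorem 4 cannot simply be dropped. For two disconnected copies of a potential game, (10) gives at least twice the value for one copy, although Theorem 2 can be applied to each copy separately.

**4. Conclusions.** Under (A1)–(A3), the number (4) is the exact worst-case exponent of least squares learning in every irreducible quadratic game. It depends on how many measurements each player uses and on the shape of the interaction network. We have not decided convergence when $\kappa=1$, or found the exact exponent for general reducible games. The negative results concern the scheme (13), and other schemes may behave better. Forward-looking players, and unbounded states that violate (A2), remain outside the analysis.

**Appendix A.**

**LEMMA A1.** *Let $\alpha$ be admissible and $\varepsilon>0$. There is a function $W$ on $\mathcal Z$ with Lipschitz gradient such that $|Z|^2/4\le W(Z)\le K|Z|^2$ and, for every letter $H$,*

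$$\langle\nabla W(Z),A_HZ\rangle\le\sum_i(\alpha_i+\varepsilon)\operatorname{tr}H_{ii}\;W(Z).$$

*Proof.* Put $W_0(Z)=\sup_w|\Psi_wZ|^2e^{-\alpha'\ell(w)}$. This is the square of a norm, $W_0(Z)\ge|Z|^2$, and

$$W_0(e^{sA_H}Z)\le e^{s\alpha'\ell(H)}W_0(Z)\qquad(s\ge0).$$

Let $\psi$ be a smooth probability density on the operators of $\mathcal Z$, supported within distance $\delta\le1/2$ of the identity. Define

$$W(Z)=\int W_0(BZ)\psi(B)\,dB .$$

This function is homogeneous of degree two and satisfies the two-sided bound.

For $Z\neq0$ and invertible $Q$, the substitution $B\mapsto BQ^{-1}$ shows that $W(QZ)$ is smooth in $Q$. The map $Q\mapsto QZ$ is a submersion, so $W$ is smooth away from $0$. Its Hessian is homogeneous of degree zero, hence bounded, and $\nabla W$ is Lipschitz.

On the support of $\psi$,

$$|Be^{sA_H}Z-e^{sA_H}BZ|\le2\delta\,(e^{s\|A_H\|}-1)|Z| .$$

Also $|W_0(X)-W_0(Y)|\le K(|X|+|Y|)|X-Y|$. Therefore

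$$W(e^{sA_H}Z)\le e^{s\alpha'\ell(H)}W(Z)+K\delta s\,(\operatorname{tr}H)|Z|^2+O(s^2),$$

with $K$ independent of $\delta$. Differentiate at $s=0$ and take $\delta$ small. □

**LEMMA A2.** *For a core $U$, the propagators of balanced moves span all complex operators on $\mathcal Z_U$, and* (6) *holds for a suitable finite set of them.*

*Proof.* Balanced moves can be concatenated, so the span $\mathcal B$ is an algebra. For $i\ne j$ and a real $n_j\times n_i$ matrix $C$, let $V_{ij}^CZ$ have $i$th block $M_{ij}Z_jC$ and all other blocks zero. For a real $n_i\times n_i$ matrix $C$, let $V_i^CZ$ have $i$th block $Z_iC$ and all other blocks zero.

For $s\ge0$ and small real $x$, apply the following three letters in order. Blocks not mentioned are zero.

1. $H_{jj}=sI$.
2. $H_{kk}=I$ for all $k$, $H_{ji}=xC$ and $H_{ij}=xC'$.
3. $H_{kk}=sI$ for all $k\ne j$.

This move is balanced, with propagator

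$$e^{-(s+1)/2}\exp\Big(x\big(e^{-s/2}V_{ij}^C+e^{s/2}V_{ji}^{C'}\big)\Big).$$

Differentiating at $x=0$ for two values of $s$ shows that $V_{ij}^C\in\mathcal B$.

A subspace of $\mathcal Z_U$ invariant under all the $V_i^C$ consists of the $Z$ with columns in some block subspace $\tilde U\subset U$. Invariance under the $V_{ij}^C$ then makes $\tilde U$ invariant under $M$, so $\tilde U$ is $0$ or $U$. By Burnside's theorem, the two families together generate the full operator algebra of $\mathcal Z_U$.

The product of a $V_k^{\tilde C}$ and a $V_{ij}^C$, in either order, is zero or again of the second type. So the nonempty products of the $V_{ij}^C$ span a two-sided ideal. This ideal is nonzero, since $M$ cannot vanish on a core when $N\ge2$. A full matrix algebra is simple, so $\mathcal B$ is the full algebra.

Choose a basis $\{B_k\}$ among the propagators. Choose $K_0\ge1$ so that the absolute values of the coefficients of any operator of norm one sum to at most $K_0$. Given $\Psi_1,\dots,\Psi_p$, take unit vectors $x_r,z_r$ with $\Psi_rx_r=\|\Psi_r\|_Uz_r$. Put $X_r=x_{r+1}z_r^*$, where $x_{p+1}=x_1$. Then

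$$\operatorname{tr}(X_p\Psi_p\cdots X_1\Psi_1)=\prod_r\|\Psi_r\|_U .$$

Expanding each $X_r$ in the basis gives (6). □

**Appendix B.**

**LEMMA B1.** *Under* (A2)*, almost surely, with all sums taken over $t\le T$,*

$$\sum E_{t-1}[h_tg_t]=o(\log T),\qquad\sum E_{t-1}g_{it}\le(n_i+o(1))\log T,$$

$$\sum E_{t-1}[h_t|v_t|^2]=O(\log^2T),\qquad\sum g_t=O(\log T).$$

*Proof.* Let $\chi_t=|y_t|^2+|v_t|^2$. By (A2), for a suitable $K$,

$$E_{t-1}\big[(1+\chi_t)\,1\{\chi_t>K\log(t+1)\}\big]\le Kt^{-2}. \tag{B1}$$

In particular $\chi_t=O(\log t)$ almost surely.

Fix $i$ and omit it, so that for the moment $g_t=y_t'S_{t-1}^{-1}y_t$. Following [7], put

$$d_t=\operatorname{tr}S_{t-1}^{-1}-\operatorname{tr}S_t^{-1}=\frac{|S_{t-1}^{-1}y_t|^2}{1+g_t}.$$

Then $\sum d_t\le\operatorname{tr}S_0^{-1}$, so $\sum E_{t-1}d_t<\infty$ almost surely. By the Cauchy–Schwarz inequality,

$$\frac{g_t^2}{1+g_t}\le|y_t|^2d_t . \tag{B2}$$

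By (B1), the conditional mean of the right side is at most $K\log(t+1)E_{t-1}d_t+Kt^{-2}$. Kronecker's lemma gives

$$\sum E_{t-1}\Big[\frac{g_t^2}{1+g_t}\Big]=o(\log T). \tag{B3}$$

Since $g\min(g,1)\le2g^2/(1+g)$, summing (B3) over the players proves the first assertion.

Next, $\operatorname{tr}S_T=O(T\log T)$, so

$$\sum\frac{g_t}{1+g_t}\le\sum\log(1+g_t)=\log\frac{\det S_T}{\det S_0}\le(n_i+o(1))\log T. \tag{B4}$$

The variables $g_t/(1+g_t)$ lie in $[0,1]$, so their conditional variances are at most their conditional means. By the martingale strong law, the sum of these means is either bounded or asymptotic to the left side of (B4). Adding (B3) proves the second assertion.

The third assertion follows from the second and (B1). The fourth follows from (B2), (B4) and $\chi_t=O(\log t)$. □

**Appendix C.**

**LEMMA C1.** *For the Gaussian data constructed in §3, let $0<\rho_0<\rho(\Phi)$. For almost every $L_0$, almost surely $|\Delta_{T_k}|\ge\rho_0^k$ for all large $k$.*

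*Proof.* By (14), $\Delta_t=(I+X_t)\Delta_{t-1}+(v_{it}y_{it}'S_{it}^{-1})_i$, where

$$(X_t\Delta)_i=-\Big(\Delta_iy_{it}+\sum_{j\ne i}R_{ij}\Delta_jy_{jt}\Big)y_{it}'S_{it}^{-1}.$$

Neither $X_t$ nor the forcing term depends on $L_0$. Given the past, $\det(I+X_t)$ is a rational function of $y_t$ equal to $1$ at the origin. Hence all the $I+X_t$ are almost surely invertible.

By the strong law and $\Gamma(\Lambda s)=\Gamma(s)$, almost surely

$$\Lambda^{-k}\sum_{t\le s\Lambda^k}y_ty_t'\to\int_0^s\Gamma\qquad\text{uniformly in }s\in[1,\Lambda].$$

Also $\int_0^1\Gamma_{ii}=\sum_{k\ge1}\Lambda^{-k}(\Lambda-1)I=I$. So $\Lambda^{-k}S_{i,\lfloor s\Lambda^k\rfloor}$ converges uniformly to the solution $S_i(s)$ of (2) with $S_i(1)=I$.

Put

$$\mathcal X_k(s)=\sum_{\Lambda^k<t\le s\Lambda^k}X_t,\qquad\Phi_k(s)=\prod_{\Lambda^k<t\le s\Lambda^k}(I+X_t),$$

with later factors on the left. The sums of $\|X_t\|$ over these ranges are bounded in $k$, so the $\Phi_k$ are uniformly bounded in norm and in variation. Integration by parts against the $C^1$ functions $S_i(s)^{-1}$ shows that $\mathcal X_k$ converges uniformly to the integral $\mathcal X$ of the coefficient operator in (2). Here we use $\Gamma_{ii}=\Omega_{ii}$ and $\Gamma_{ji}=\sigma\Omega_{ji}$ for $j\ne i$.

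Now $\Phi_k(s)=I+\int_{(1,s]}d\mathcal X_k(\tau)\,\Phi_k(\tau-)$. A second integration by parts shows that replacing $\mathcal X_k$ by $\mathcal X$ changes the right side by a uniform $o(1)$. Gronwall's inequality gives $\Phi_k(\Lambda)\to\Phi$.

Fix a sample point where these conclusions hold. Choose $\rho_1\in(\rho_0,\rho(\Phi))$ larger than the modulus of every eigenvalue of $\Phi$ of nonmaximal modulus. Split $\mathcal Z=\mathcal Z^+\oplus\mathcal Z^-$ according to the eigenvalues of maximal modulus and the others. For some $\delta>0$ and suitable norms, $\Phi$ multiplies lengths by at least $\rho_1+\delta$ on $\mathcal Z^+$ and by at most $\rho_1-\delta$ on $\mathcal Z^-$. For large $k$, $\Phi_k(\Lambda)$ therefore preserves the cone $|x^-|\le|x^+|$ and, within it, multiplies $|x^+|$ by at least $\rho_1$. By invertibility, some initial vector $x$ gives a solution of the homogeneous recursion whose norm at time $T_k$ is at least a positive multiple of $\rho_1^k$.

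On any line of initial conditions parallel to $x$, the set where $|\Delta_{T_k}|<\rho_0^k$ has length $O((\rho_0/\rho_1)^k)$. By the Borel–Cantelli lemma, almost every point of the line lies in only finitely many of these sets. Thus the conclusion holds for almost every $L_0$ at almost every sample point. Fubini's theorem exchanges the two quantifiers. □
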